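\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spann}{span}

\begin{document}

\title{Gap-free load balancing for the FEAST eigensolver\\ and the number of poles it requires}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel FEAST divides the spectrum of a Hermitian definite pencil into slices and runs a
rationally filtered subspace iteration on each. The known convergence factors depend on a gap
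parameter at the ends of the slices. We show that this dependence disappears if a slice may
consist of several intervals. Any $N=p\ell$ distinct real eigenvalues can be divided into $p$
slices of $(1\pm\beta)\ell$ eigenvalues so that, with $\eta\ell$ additional search vectors, every
slice converges in exact arithmetic with factor $\rho$, using a filter of degree
$O(\log(1/\beta)\log(1/\eta)\log(1/\rho))$. Here $\ell\ge4$, $\eta\le\beta\le1/2$,
$\rho\le\min\{1/2,1/\log(1/\beta)\}$, and the implied constant is absolute. For even $p$ and
$\beta\le1/16$ we construct spectra on which this order cannot be improved by any slices or
filters. Balanced slicing into single intervals, on the other hand, can require a degree
proportional to $\ell$. Our slices can be computed from approximate eigenvalue counts, and
clustering affects only the cost of obtaining these counts.
\end{abstract}

\section{Introduction}

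Many eigenpairs of a large generalized eigenproblem
\begin{equation}\label{eq:gep}
  A\mathbf x=\lambda B\mathbf x,
\end{equation}
with Hermitian $A,B\in\C^{N\times N}$ and $B$ positive definite, can be computed in parallel by
dividing the spectrum into slices. The FEAST method \cite{Pol09} treats a slice by subspace
iteration with $r(M)$, where $M=B^{-1}A$ and the rational \emph{filter} $r$ is large on the slice
and small elsewhere \cite{TP14}. Every pole of $r$ costs a matrix factorization and, in each
iteration, one linear solve per search vector. The load is balanced if all processors can work
with the same number of poles, search vectors, and iterations.

G\"uttel, Polizzi, Tang, and Viaud \cite{GPTV15} proposed Zolotarev's rational functions for this
purpose. On a search interval scaled to $(-1,1)$, a filter of degree
$O(\log(1/(1-G))\log(1/\rho))$ gives the convergence factor $\rho$. This requires that the wanted
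eigenvalues lie in $[-G,G]$ and that the search space has room for all eigenvalues in
$(-G^{-1},G^{-1})$. The \emph{gap parameter} $G<1$ is dictated by the spectrum and can be
arbitrarily close to~$1$. Later filters were designed by least squares \cite{XS16,WD17} and by
minimizing the worst-case convergence factor \cite{KBD20}. The latter are reported to balance the
load very well in practice, but their guarantee again involves $G$. The recent analysis in
\cite{LSXZ26} also assumes that the filter separates the spectrum. Other authors place the slices
according to estimated eigenvalue counts or densities \cite{DPS16,WBY19}. Gavin and Polizzi
\cite{GP16} observed that better balance needs a better division of the spectrum, and set the goal
of ideal load balancing for arbitrary matrices. To our knowledge it has not been known whether
this goal can be reached with a bounded number of poles.

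We show that it can, and we determine the order of the number of poles. Suppose that $p$
processors share $N=p\ell$ simple eigenvalues. We allow a relative imbalance $\beta$ in the slice
sizes and $\eta\ell$ additional search vectors per slice, and we ask for the convergence
factor~$\rho$. Under the mild restrictions \eqref{eq:range} on these parameters, filters of degree
\begin{equation}\label{eq:law}
  C\,\log\frac1\beta\,\log\frac1\eta\,\log\frac1\rho
\end{equation}
suffice for \emph{every} such spectrum, with $C$ independent of $N$, $p$, and all gaps
(Theorem~\ref{thm:upper}). In particular, the customary search space of dimension $1.5\ell$ works
with an absolutely bounded number of poles. For even $p$ and $\beta\le1/16$ the order
\eqref{eq:law} is optimal in the worst case (Theorem~\ref{thm:lower}). Its last two factors are
Zolotarev's and already occur for equispaced eigenvalues. The first is the entire price of
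arbitrary clustering. It is essential that our slices are unions of intervals: with balanced
interval slices no filter design can remove the dependence on the gap
(Theorem~\ref{thm:intervals}).

Several of our tools come from other fields. Decompositions of an arbitrary mass distribution into
balls and annuli are used in spectral geometry \cite{GNY04} and in nearest neighbor search
\cite{AMNSW98}, and our length scale is the local feature size of mesh generation \cite{Rup95}.
For the present problem the parts must in addition have nearly equal mass, thin and nearly empty
transition zones, and few boundary points each. The lower bound combines a form of Gonchar's
capacity estimate \cite{Gon69} with the difficulty of bisecting a ternary tree (see
\cite{FST17}).

Section~\ref{sec:feast} recalls the convergence of FEAST and states the balancing problem.
Section~\ref{sec:intervals} treats interval slices. The new slices are constructed in
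Section~\ref{sec:upper}, and the lower bound is proved in Section~\ref{sec:lower}.
Section~\ref{sec:load} draws the consequences for the iteration and shows how to find the slices
without knowing the eigenvalues.

\section{FEAST on several slices}\label{sec:feast}

We work in exact arithmetic. The letters $c$ and $C$ denote positive absolute constants that may
change from line to line. We write $\#S$ for cardinality and $|J|$ for Lebesgue measure. Let
$\Lambda\subset\R$ be the spectrum of $M$. We assume that $N=p\ell$ with integers $p\ge2$ and
$\ell\ge4$. Except in Corollary~\ref{cor:counts} the eigenvalues are distinct, but they may be
arbitrarily close. A \emph{filter} is a rational function with complex coefficients and no pole in
$\Lambda$. Its \emph{degree} is the larger of the degrees of its numerator and denominator in
lowest terms.

Started from $Y_0\in\C^{N\times n}$ with $n<N$, FEAST performs its $k$th Rayleigh--Ritz step on
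the space $\spann(r(M)^kY_0)$. Let $P_k$ be the $B$-orthogonal projector onto this space. Number
the eigenvalues so that $|r(\lambda_1)|\ge\dots\ge|r(\lambda_N)|$, and let
$X=[\mathbf x_1,\dots,\mathbf x_N]$ contain corresponding $B$-orthonormal eigenvectors. Denote by
$\Omega_1$ the first $n$ rows of $X^*BY_0$, and by $\Omega_2$ the others. The following result is
\cite[Theorem~2.2]{GPTV15} with the constant given in its proof.

\begin{theorem}\label{thm:conv}
If $r(\lambda_n)\ne0$ and $\Omega_1$ is invertible, then for $j\le n$ and $k\ge1$,
\[
 \|(I-P_k)\mathbf x_j\|_B\le\|\Omega_2\Omega_1^{-1}\mathbf e_j\|_2
 \left|\frac{r(\lambda_{n+1})}{r(\lambda_j)}\right|^k .
\]
\end{theorem}

An unwanted eigenvalue that is not damped by $r$ thus costs one more search vector. This suggests
the following definition, in which no gap appears.

\begin{definition}
Let $0<\rho<1$. A filter $r$ \emph{serves} a set $S\subset\Lambda$ with \emph{factor} $\rho$ and
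\emph{surplus} $q$ if $|r|\ge1$ on $S$, and $|r|\le\rho$ at all but at most $q$ eigenvalues
outside $S$. A \emph{$(\beta,\eta,\rho)$-slicing} is a partition $\Lambda=S_1\cup\dots\cup S_p$
with $|\#S_i-\ell|\le\beta\ell$, together with filters $r_i$ that serve $S_i$ with factor $\rho$
and surplus $\eta\ell$.
\end{definition}

With such a slicing all processors can use $n=\lfloor(1+\beta+\eta)\ell\rfloor$ search vectors,
and the ratio in Theorem~\ref{thm:conv} is at most $\rho$ for every wanted eigenvalue. The problem
is to minimize the degrees of the $r_i$.

\section{Slicing into intervals}\label{sec:intervals}

In the usual approach each slice consists of consecutive eigenvalues. This can fail even if the
surplus is a fixed fraction of the whole dimension $N$.

\begin{theorem}\label{thm:intervals}
For all $p$ and $\ell$ there is a spectrum with the following property. If $S$ consists of the
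$\#S$ largest eigenvalues and $\ell/2\le\#S\le3\ell/2$, then every filter that serves $S$ with
factor $1/2$ and surplus $N/8$ has degree at least $\ell/70$.
\end{theorem}

\begin{proof}
For $j=1,\dots,\ell$ take the eigenvalue $x_j=16^j$ together with $p-1$ \emph{companion}
eigenvalues in $[-(1+1/\ell)x_j,-x_j]$. Let $r$ serve $S$ and have degree $d$. Call $j$ \emph{good}
if $x_j\in S$ and $|r(y_j)|\le1/2$ for some companion $y_j$ of $x_j$. Either $S$ contains at least
$\ell/2$ of the $x_j$ and no companion, or it contains all $x_j$ and at most $\ell/2$ companions.
Since $N/8\le(p-1)\ell/4$, in both cases at least $\ell/4$ indices are good.

Say that $z\in\C$ is \emph{near} $j$ if $x_j/4<|z|<4x_j$. Each $z$ is near at most one index. If
$j$ is good and $z$ is not near $j$, then the inequality $|\log|1-t||\le2|t|$ for $|t|\le1/2$
gives
\[
 \left|\log\left|\frac{x_j-z}{y_j-z}\right|\right|
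 \le\frac1\ell+6\min\left\{\frac{|z|}{x_j},\frac{x_j}{|z|}\right\}.
\]
The sum of the right-hand sides over these $j$ is at most
$1+12\cdot\frac14\cdot\frac{16}{15}<5$. Now $r$ has at most $2d$ finite zeros and poles, so at
least $\ell/4-2d$ good indices have none of them nearby. Summing
$\log|r(x_j)/r(y_j)|\ge\log2$ over these indices yields $(\ell/4-2d)\log2\le10d$, and the claim
follows.
\end{proof}

In this example $\ell$ is proportional to the logarithm of the ratio between the largest and the
smallest scale, so the logarithmic gap dependence in \cite{GPTV15} is unavoidable for interval
slices. The example also shows the remedy. It is expensive to separate $x_j$ from $-x_j$ on many
scales, but it is cheap to select both by means of an annulus $\{a<|x|<b\}$, however large $b/a$
is.

\section{A method based on intervals and annuli}\label{sec:upper}

We first assemble filters from those for single intervals. We then divide the real line into
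$O(p)$ intervals and annuli, show how to split one of them in a prescribed proportion, and
distribute the pieces.

\subsection{Filters for combinations of intervals}

Fix $0<\delta\le1/4$ and $0<\varepsilon\le1/2$. The \emph{guard band} $\Gamma(J)$ of a bounded
interval $J$ of positive length is the set of points within distance $\delta|J|$ of one of its
endpoints.

\begin{lemma}\label{lem:zolo}
Let $U=J$ or $U=\R\setminus J$. There is a real rational function $f$ of degree at most
$d_0=C\log(1/\delta)\log(1/\varepsilon)$ such that $0\le f\le1$ on $\R$, $f\ge1-\varepsilon$ on
$U$, and $f\le\varepsilon$ on $\R\setminus(U\cup\Gamma(J))$.
\end{lemma}

This is classical, and in practice one would use the Zolotarev filters of \cite{GPTV15}. For
completeness we give a short construction in the manner of Newman \cite{New64}.

\begin{proof}
Let $J$ have endpoints $\pm1$. Put $(y_1,y_2)=(1,1+2\delta)$ if $U=J$, and
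$(y_1,y_2)=(1-2\delta,1)$ otherwise, so that $\sqrt{y_1/y_2}\le1-\delta/2$. With $R=4/\delta$, the
map $w=(\sqrt{y_1y_2}+x)/(\sqrt{y_1y_2}-x)$ sends $\{|x|\le y_1\}$ into $[1/R,R]$ and
$\{|x|\ge y_2\}$ into $[-R,-1/R]$. The function
\[
  b(w)=\prod_{|j|\le\lceil\log_2R\rceil}\frac{w-2^j}{w+2^j}
\]
satisfies $b(-w)=1/b(w)$. On $[1/R,R]$ all its factors have modulus at most $1$, and one has
modulus at most $1/3$. Let $k=\lceil\log_9(1/\varepsilon)\rceil$. Take $f=1/(1+b(w)^{2k})$ if
$U=J$, and one minus this function otherwise.
\end{proof}

A \emph{formula} is an expression built with $\cup$ and $\cap$ from bounded intervals, their
complements, $\emptyset$, and $\R$. We use the same symbol for the set it describes. The
\emph{length} of a formula $\Psi$ is the number of occurrences of bounded intervals in it, and
$\Gamma(\Psi)$ is the union of their guard bands. By De Morgan's laws, $\R\setminus\Psi$ is given
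by a formula with the same length and guard bands.

\begin{lemma}\label{lem:formula}
Let $U_j$ and $\Psi_j$ be finitely many formulas of total length at most $L$, and put
\begin{equation}\label{eq:PhiT}
 \Phi=\bigcup_j(U_j\cap\Psi_j),\qquad
 T=\bigcup_j\Big(\Gamma(U_j)\cup\big(U_j\cap\Gamma(\Psi_j)\big)\Big).
\end{equation}
There is a real rational function $f$ of degree at most $Ld_0$ such that $0\le f\le1$ on $\R$,
$f\ge1-L\varepsilon$ on $\Phi$, and $f\le L\varepsilon$ on $\R\setminus(\Phi\cup T)$.
\end{lemma}

\begin{proof}
Represent intervals and their complements by Lemma~\ref{lem:zolo}, the sets $\emptyset$ and $\R$
by $0$ and~$1$, an intersection by $f_1f_2$, and a union by $1-(1-f_1)(1-f_2)$. Both operations
preserve the range $[0,1]$, and degrees and errors at most add. By induction, a formula $\Psi$ of
length $k$ is represented by a function $f_\Psi$ that is at least $1-k\varepsilon$ on $\Psi$ and at
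most $k\varepsilon$ outside $\Psi\cup\Gamma(\Psi)$. Take $f=f_\Phi$. Only the last assertion
remains to be shown. If $x\notin\Phi\cup T$, then for each $j$ either
$x\notin U_j\cup\Gamma(U_j)$, or $x\in U_j$ and hence $x\notin\Psi_j\cup\Gamma(\Psi_j)$. Therefore
$f(x)\le\sum_jf_{U_j}(x)f_{\Psi_j}(x)\le L\varepsilon$.
\end{proof}

\subsection{A partition into cells}

For the rest of this section let $\delta=1/(200D)$ with an integer $D\ge1$. A \emph{cell} is a set
of the form $J$, $\R\setminus J'$, or $J\setminus J'$ with bounded intervals $J$ and $J'$. It is a
formula of length at most two.

\begin{lemma}\label{lem:cells}
There is an absolute integer constant $\kappa$ such that, for every $\Lambda$ and $D$, the real
line can be partitioned into at most $\kappa p$ cells with the following properties. Each cell
contains at most $\ell/2$ eigenvalues, and the guard band of each of its defining intervals
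contains at most $\ell/D$ eigenvalues.
\end{lemma}

\begin{proof}
\emph{Step 1: a local scale.}
Let $m=\lfloor\ell/4\rfloor$. For each $j\ge1$ with $jm<N$, choose a point $x_j$ strictly between
the $jm$ smallest eigenvalues and the others. These points form a set $K=\{x_1<\dots<x_q\}$ with
$2\le q\le7p$, and each component of $\R\setminus K$ contains at most $m$ eigenvalues. Let $s(x)$
be the distance from $x$ to its second nearest point of $K$. The function $s$ is positive and
$1$-Lipschitz, and the interval $(x-s(x),x+s(x))$ contains at most $2m$ eigenvalues.

The function $\varphi(x)=\int_0^x\dd y/s(y)$ is an increasing bijection of $\R$, and $\log s$ is
$1$-Lipschitz as a function of $\varphi$. With $t=|\varphi(x)-\varphi(y)|$ we therefore have
\begin{equation}\label{eq:phi}
 e^{-t}\le\frac{s(y)}{s(x)}\le e^t,\qquad 1-e^{-t}\le\frac{|x-y|}{s(x)}\le e^t-1 .
\end{equation}
Since $e^{1/2}-1<1$, every interval of $\varphi$-length at most $1$ contains at most $2m$
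eigenvalues.

\emph{Step 2: cut points.}
For each $j\in\mathbb Z$, divide $\{x: j/2\le\varphi(x)<j/2+1/4\}$ into $D$ half-open intervals of
equal $\varphi$-length. One of them contains at most $2m/D$ eigenvalues; let $\tau_j$ be its
$\varphi$-midpoint. By \eqref{eq:phi} this interval contains all $x$ with
$|x-\tau_j|\le s(\tau_j)/(20D)$.

Call an interval $J=[\tau_i,\tau_j)$ \emph{admissible} if $|J|\le10\min\{s(\tau_i),s(\tau_j)\}$.
Its guard band then contains at most $4m/D\le\ell/D$ eigenvalues. The intervals
$W_j=[\tau_j,\tau_{j+1})$ partition $\R$ and have $\varphi$-lengths between $1/4$ and $3/4$. They
are admissible by \eqref{eq:phi}, and each contains at most $2m\le\ell/2$ eigenvalues. We now
merge most of them.

\emph{Step 3: necks.}
For a set $I$ of at least two consecutive points of $K$, let $\Delta$ be its diameter, let
$g=\dist(I,K\setminus I)$, with $g=\infty$ if $I=K$, and let $u(x)$ be the distance from $x$ to the
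convex hull of $I$. Call $I$ \emph{isolated} if $g\ge100\Delta$. In this case its \emph{neck} is
\[
  \{x\in\R:\ 2\Delta\le u(x)\le g/4\}.
\]
An isolated set is determined by any one of its longest gaps, being the maximal run of points of
$K$ that contains this gap and no longer one. So there are fewer than $q$ necks.

If $x$ lies in the neck of $I$, then the points of $I$ are at distances between $u(x)$ and
$\frac32u(x)$ from $x$, and all other points of $K$ are at distance at least $g-u(x)\ge3u(x)$.
Hence
\begin{equation}\label{eq:neck}
  u(x)\le s(x)\le\tfrac32u(x),\qquad I=\{y\in K:\ |x-y|<2s(x)\}.
\end{equation}
The second relation shows that different necks are disjoint. The two components of a neck avoid
$K$, so a neck contains at most $2m$ eigenvalues. Each component has $\varphi$-length at least
$\frac23\log(100/8)>\frac32$ and thus contains some $W_j$.

Merge all $W_j$ contained in a given neck. The result is a cell $J\setminus J'$, or
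$\R\setminus J'$ if $I=K$. Each endpoint $\tau$ of $J$ is within $\varphi$-distance $3/4$ of an
outer end of the neck. By \eqref{eq:phi} and \eqref{eq:neck}, $s(\tau)\ge e^{-3/4}g/4\ge g/10$,
while $|J|\le\Delta+g/2\le g$. Each endpoint $\tau$ of $J'$ lies in the neck within
$\varphi$-distance $3/4$ of an inner end, so
$2\Delta\le u(\tau)\le s(\tau)\le3e^{3/4}\Delta<7\Delta$ and $|J'|\le15\Delta$. Thus $J$ and $J'$
are admissible. The merged cells and the remaining $W_j$ form our partition.

\emph{Step 4: counting.}
Let $O$ be the complement of the union of the necks. A remaining interval $W_j$ either has an end
of a neck in its closure, which happens at most $8q$ times, or lies in $O$, which happens at most
$4\int_O\dd x/s(x)$ times. It suffices to bound this integral by $Cq$.

Let $x\in O$, $s=s(x)$, and $I=K\cap[x-6s,x+6s]$. The set $I$ has at least two points, one of them
at distance exactly $s$ from $x$. If its diameter satisfied $\Delta\le s/25$, we would have
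$g\ge5s-\Delta\ge4s\ge100\Delta$ and $2\Delta\le s-\Delta\le u(x)\le s\le g/4$, so that $x$ would
lie in a neck. Hence $\Delta>s/25$. The gaps $g_k=x_{k+1}-x_k$ between points of $I$ add up to
$\Delta$ and satisfy $g_k^2+(x-x_k)^2\le180s^2$. Consequently
\[
  \frac1{s(x)}\le C\sum_{k=1}^{q-1}\frac{g_k}{g_k^2+(x-x_k)^2}\qquad(x\in O).
\]
Each term of the sum has integral $\pi$ over $\R$, which completes the proof.
\end{proof}

\subsection{Splitting a cell}

The next proof enlarges a shortest interval holding a fixed share of the points, a device familiar
from geometric separator theorems; see \cite{HP11}.

\begin{lemma}\label{lem:split}
Let $P\subset\R$ be finite, and let $k\ge0$ and $0\le v\le\#P$ be integers. There is a formula
$\Psi$ of length at most $k$ such that $|\#(P\cap\Psi)-v|\le(4/5)^k\,\#P$ and the guard band of
each of its intervals contains at most $\#P/D$ points of $P$.
\end{lemma}

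\begin{proof}
Let $Q\subset P$ have $\nu\ge2$ points. We first find an interval $J$, with a guard band as in the
statement, such that $Q\cap J$ and $Q\setminus J$ have at most $4\nu/5$ points each. If $\nu\le4$,
a sufficiently short interval centered at a point of $Q$ will do.

Otherwise let $h=\lceil\nu/4\rceil\ge2$, and let $J_0$ be a shortest closed interval containing $h$
points of $Q$. Put $a=|J_0|/(2D)>0$. Among the $D$ disjoint sets
$\{x:(i-1)a<\dist(x,J_0)\le ia\}$, $i=1,\dots,D$, choose one with at most $\#P/D$ points of $P$.
Obtain $J$ by extending $J_0$ by $(i-\frac12)a$ on both sides. Since
$\delta|J|\le2\delta|J_0|<a/2$, the chosen set contains $\Gamma(J)$. Each extension is shorter
than $J_0$ and so contains fewer than $h$ points of $Q$. Hence
$\nu/4\le\#(Q\cap J)\le3h-2\le(3\nu+1)/4\le4\nu/5$, as required.

We now construct, by induction on $k$, such a formula with
$|\#(Q\cap\Psi)-v|\le(4/5)^k\#Q$ for every $Q\subset P$ and every integer $0\le v\le\#Q$. If $k=0$
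or $\#Q\le1$, one of $\emptyset$ and $\R$ works. Otherwise take $J$ as above. If
$v\le\#(Q\cap J)$, put $\Psi=J\cap\Psi'$, where $\Psi'$ is the formula of length at most $k-1$ for
$Q\cap J$ and $v$. If not, put $\Psi=J\cup\Psi'$, where $\Psi'$ is that for $Q\setminus J$ and
$v-\#(Q\cap J)$.
\end{proof}

\subsection{Balanced slices}

We can now prove the main result.

\begin{theorem}\label{thm:upper}
Let $\Lambda$ be any set of $N=p\ell$ real numbers, where $p\ge2$, and let
\begin{equation}\label{eq:range}
 \ell\ge4,\qquad 0<\eta\le\beta\le\tfrac12,\qquad 0<\rho\le\min\{\tfrac12,\,1/\log(1/\beta)\}.
\end{equation}
Then $\Lambda$ has a $(\beta,\eta,\rho)$-slicing whose filters are real and have degree at most
\[
  C\,\log\frac1\beta\,\log\frac1\eta\,\log\frac1\rho .
\]
More precisely, there are a partition $\R=\Phi_1\cup\dots\cup\Phi_p$ and sets $T_1,\dots,T_p$,
each $\Phi_i$ and $T_i$ being a union of at most $C\log(1/\beta)$ intervals, such that
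\[
 |\#(\Lambda\cap\Phi_i)-\ell|\le\beta\ell,\qquad \#(\Lambda\cap T_i)\le\eta\ell,
\]
and such that $0<r_i\le1+\rho$ on $\R$, $r_i\ge1$ on $\Phi_i$, and $r_i\le\rho$ on
$\R\setminus(\Phi_i\cup T_i)$.
\end{theorem}

\begin{proof}
Set
\[
 k=\left\lceil\frac{\log(1/\beta)}{\log(5/4)}\right\rceil,\qquad L=8\kappa+2k,\qquad
 D=\lceil L/\eta\rceil,\qquad \varepsilon=\frac{\rho}{2L}.
\]
Take the cells of Lemma~\ref{lem:cells}, and call the number of eigenvalues in a cell its
\emph{weight}. Sort the cells by decreasing weight and deal them cyclically into $p$ groups. Each
group receives at most $\kappa$ cells. The group weights satisfy
$w_1\ge\dots\ge w_p\ge w_1-\ell/2$ and have mean $\ell$, so all are at least $\ell/2$.

We continue as in McNaughton's wrap-around rule \cite{McN59}. List the cells group by group, and
represent them as consecutive closed segments of $[0,N]$ whose lengths are their weights. Each
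window $[(i-1)\ell,i\ell]$ meets the segments of at most four groups. If the segment of a cell $U$
has no multiple of $\ell$ in its interior, choose a window containing it and give $U$ to the
corresponding $\Phi_i$. Otherwise its interior contains exactly one multiple $i\ell$, at some
distance $v$ from its left end. Apply Lemma~\ref{lem:split} to $P=\Lambda\cap U$, and give
$U\cap\Psi$ to $\Phi_i$ and $U\cap(\R\setminus\Psi)$ to $\Phi_{i+1}$. The numbers of eigenvalues in
these parts differ from the lengths of the two subsegments by at most
$(4/5)^k\ell/2\le\beta\ell/2$. As $\Phi_i$ receives at most two parts of split cells,
$|\#(\Lambda\cap\Phi_i)-\ell|\le\beta\ell$.

Each $\Phi_i$ has the form \eqref{eq:PhiT}, with at most $4\kappa$ cells $U_j$ and with
$\Psi_j=\R$ for all but at most two indices. The total length is at most $L$. Let $T_i$ and $f_i$
be given by Lemma~\ref{lem:formula}, and put $r_i=f_i+\rho/2$. Since $L\varepsilon=\rho/2$, the
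stated inequalities for $r_i$ hold. By Lemmas~\ref{lem:cells} and~\ref{lem:split}, each of the at
most $L$ guard bands contributes at most $\ell/D$ eigenvalues to $T_i$, so
$\#(\Lambda\cap T_i)\le\eta\ell$. Both $\Phi_i$ and $T_i$ have at most $6L$ boundary points.

Finally $L\le C\log(1/\beta)$, and \eqref{eq:range} gives $L\le C/\eta$ and $L\le C/\rho$. Hence
$\log(1/\delta)\le C\log(1/\eta)$ and $\log(1/\varepsilon)\le C\log(1/\rho)$, and the degree is at
most $Ld_0\le C\log(1/\beta)\log(1/\eta)\log(1/\rho)$.
\end{proof}

\begin{remark}
The choice $\beta=\eta=1/(2\ell)$ leaves no imbalance and no surplus. Every simple spectrum can
therefore be divided into slices of exactly $\ell$ eigenvalues that need exactly $\ell$ search
vectors. For $\rho\le1/\log(2\ell)$ the degree is $O(\log^2\ell\,\log(1/\rho))$, compared with
$\ell/70$ in Theorem~\ref{thm:intervals}.
\end{remark}

\section{Optimality of the degree}\label{sec:lower}

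For equispaced eigenvalues, interval slices and Lemma~\ref{lem:zolo} give perfect balance with
degree $O(\log(1/\eta)\log(1/\rho))$. One might suspect that the factor $\log(1/\beta)$ in
Theorem~\ref{thm:upper} is caused by our construction. We show that it is not.

\subsection{An energy bound}

Given a rational function $r$ of degree $d$ and $0<\rho<1$, put
\[
 E=\{x\in\R:|r(x)|\ge1\},\qquad F=\{x\in\R:|r(x)|\le\rho\},\qquad Z=\R\setminus(E\cup F),
\]
where real poles belong to $E$. These sets have at most $4d$ boundary points in total. Indeed,
unless $|r|$ is constant on $\R$, each of the equations $|r(x)|^2=1$ and $|r(x)|^2=\rho^2$ has at
most $2d$ real solutions. For an interval $J$, let $\Pi_J(h)$ be the area of
$\{(x,y)\in(E\cap J)\times(F\cap J):|x-y|\le h\}$. By Fubini's theorem,
\begin{equation}\label{eq:energy}
 \En_J:=\int_{E\cap J}\int_{F\cap J}\frac{\dd y\dd x}{(x-y)^2}
 =\int_0^\infty\frac{2\,\Pi_J(h)}{h^3}\dd h .
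\end{equation}
The following lemma is a version of Gonchar's estimate \cite{Gon69} with an explicit integral in
place of the condenser capacity.

\begin{lemma}\label{lem:energy}
We have $d\ge\pi^{-2}\,\En_\R\log(1/\rho)$.
\end{lemma}

\begin{proof}
Let $u$ be the function $1+\log|r|/\log(1/\rho)$ truncated to the range $[0,1]$. It is Lipschitz on
the Riemann sphere, equals $1$ on $E$, and vanishes on $F$. Since $r$ takes almost every value $d$
times,
\[
 \int_\C|\nabla u|^2=\frac{d}{\log^2(1/\rho)}\int_{\rho<|w|<1}\frac{1}{|w|^2}
 =\frac{2\pi d}{\log(1/\rho)},
\]
where the integrals are taken with respect to area. Douglas's formula \cite{Dou31} states that
$\iint_{\R^2}|u(x)-u(y)|^2(x-y)^{-2}\dd x\dd y$ equals $2\pi$ times the Dirichlet integral of the
harmonic extension of $u|_\R$ to a half-plane. By the Dirichlet principle in both half-planes, it
is at most $\pi\int_\C|\nabla u|^2$. It is also at least $2\En_\R$.
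\end{proof}

A narrow transition between $E$ and $F$ has logarithmically large energy; compare \cite{ABS94}. We
need this fact one scale at a time.

\begin{lemma}\label{lem:window}
If $J$ is a bounded interval and $h>0$ satisfies
$4|Z\cap J|\le h\le\min\{|E\cap J|,|F\cap J|\}$, then $\Pi_J(h)\ge h^2/16$.
\end{lemma}

\begin{proof}
Consider the subintervals $W\subset J$ of length $h$. If $h/4\le|E\cap W|\le h/2$ for one of them,
then $|F\cap W|\ge h/4$ and we are done. Otherwise, by continuity, either $|E\cap W|<h/4$ for all
$W$, or $|E\cap W|>h/2$ for all $W$. In the first case $|F\cap W|>h/2$ for all $W$. Every point of
$E\cap J$ lies in some $W$, so $\Pi_J(h)\ge|E\cap J|\,h/2\ge h^2/2$. In the second case the same
argument applies with $E$ and $F$ interchanged.
\end{proof}

\subsection{A spectrum that is hard to balance}

The construction rests on the ternary expansion $1/2=0.111\ldots$, which cannot be approximated
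well with few signed digits.

\begin{lemma}\label{lem:digits}
For integers $H,j_1,\dots,j_\nu$ and signs $\epsilon_i=\pm1$ we have
$\big|\sum_{i=1}^\nu\epsilon_i3^{j_i}-3^H/2\big|\ge3^{H-2\nu}/4$.
\end{lemma}

\begin{proof}
For $t\in\mathbb Z$ put $\theta_t=\sum_{j_i<t}\epsilon_i3^{j_i-t}$. Then
$\sum_t|\theta_t|\le\nu/2$, so $|\theta_t|<1/4$ for some $t\in\{H-2\nu,\dots,H\}$. After division
by $3^t$, the given sum is within $1/4$ of an integer, whereas $3^H/2$ is at distance $1/2$ from
the integers.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $p$ be even, $0<\eta\le\beta\le1/16$, and $0<\rho<1$. For infinitely many $\ell$ there is a set
$\Lambda$ of $p\ell$ real numbers with the following property. If $S\subset\Lambda$ is any set with
$|\#S-\ell|\le\beta\ell$, then every filter that serves $S$ with factor $\rho$ and surplus
$\eta\ell$ has degree at least
\[
  c\,\log\frac1\beta\,\log\frac1\eta\,\log\frac1\rho .
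\]
\end{theorem}

\begin{proof}
We need only consider filters of degree $d\le d_*:=\log(1/\beta)\log(1/\eta)\log(1/\rho)$. By
Lemma~\ref{lem:energy} it suffices to show that $\En_\R\ge c\log(1/\beta)\log(1/\eta)$. If $r$
serves $S$, then
\begin{equation}\label{eq:counts}
 (1-\beta)\ell\le\#(\Lambda\cap E)\le\#(\Lambda\setminus F)\le(1+\beta+\eta)\ell,\qquad
 \#(\Lambda\cap Z)\le\eta\ell .
\end{equation}

Suppose first that $\beta>3^{-48}$, so that $\log(1/\beta)$ is bounded. Let $\ell\ge4d_*/\eta$, and
put one eigenvalue at the center of each of the $N$ unit subintervals of $J=[0,N]$. All but $4d$ of
these subintervals have their interior in one of $E$, $F$, $Z$. By \eqref{eq:counts}, $|E\cap J|$
and $|F\cap J|$ are at least $3\ell/4$, and $|Z\cap J|\le2\eta\ell$. Lemma~\ref{lem:window} and
\eqref{eq:energy} give $\En_\R\ge\frac18\log(3/(32\eta))\ge c\log(1/\eta)$.

From now on let $\beta\le3^{-48}$, and set
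\[
 H=\lfloor\tfrac14\log_3(1/\beta)\rfloor\ge12,\qquad \sigma=\eta^{1/4}\le3^{-H},\qquad
 V=(3^H-1)/2 .
\]

\emph{Step 1: the spectrum.}
Take $p/2$ complete ternary trees with levels $0,\dots,H-1$. Each has $V$ vertices. Assign disjoint
closed unit intervals to the roots. If a vertex $v$ has the interval $J_v$, assign to its three
children disjoint closed subintervals of $J_v$ of length $\sigma|J_v|$. Divide every $J_v$ into
$w$ equal parts and place one eigenvalue in the interior of each part, keeping all eigenvalues
distinct. Here $w$ is any even integer for which $\ell:=wV/2$ satisfies $\eta\ell\ge4d_*H$. The
total number of eigenvalues is $p\ell$.

Let $e_v$, $f_v$, $z_v$ be the fractions of the length of $J_v$ occupied by $E$, $F$, $Z$. A
boundary point of these sets is interior to at most one part on each level. Hence $w\sum_ve_v$ and
$w\sum_vz_v$ differ from $\#(\Lambda\cap E)$ and $\#(\Lambda\cap Z)$, respectively, by at most
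$4dH\le\eta\ell$. From \eqref{eq:counts} we obtain
\begin{equation}\label{eq:sums}
 \sum_vz_v\le\eta V\le\frac{\sigma^3}2,\qquad
 \Big|\sum_ve_v-\frac V2\Big|\le(\beta+2\eta)\frac V2\le1 .
\end{equation}
Color $v$ black if $e_v\ge f_v$, and white otherwise. Put $\mu_v=\min\{e_v,f_v\}$ and
\[
  k=8\,\En_\R/\log(1/\sigma).
\]
The theorem follows once we know that $k>H/16$. Assume instead that $k\le H/16$.

\emph{Step 2: there are few color changes.}
Call $v$ a \emph{cut vertex} if it has a child of the other color. By \eqref{eq:sums}, every vertex
has $\max\{e_v,f_v\}\ge1/3$, so a cut vertex has $\mu_v\ge\sigma/3$. Also
$4z_v\le2\sigma^3\le\sigma^2/3$. For a cut vertex on level $t$, Lemma~\ref{lem:window} therefore
gives $\Pi_{J_v}(h)\ge h^2/16$ whenever $\sigma^{t+2}/3<h\le\sigma^{t+1}/3$. These ranges of $h$
are disjoint for different levels, and the intervals $J_v$ on one level are disjoint. The
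contributions to \eqref{eq:energy} thus add up, and each is at least $\frac18\log(1/\sigma)$. So
there are at most $k$ cut vertices.

\emph{Step 3: about $V/2$ vertices are black.}
If $\mu_v>4z_v/\sigma$, then Lemma~\ref{lem:window} applies for
$\sigma\mu_v|J_v|\le h\le\mu_v|J_v|$ and gives $\En_{J_v}\ge\frac18\log(1/\sigma)$. Each level
therefore has at most $k$ such vertices, and
\[
  \sum_v(\mu_v+z_v)\le Hk+\frac5\sigma\sum_vz_v\le Hk+1 .
\]
For black $v$ we have $1-e_v=\mu_v+z_v$, and for white $v$ we have $e_v=\mu_v$. By
\eqref{eq:sums}, the number $V_b$ of black vertices in the whole forest satisfies
\begin{equation}\label{eq:black}
  |V_b-V/2|\le Hk+2<V/2 .
\end{equation}

\emph{Step 4: the contradiction.}
Since $V_b<V$, no tree is entirely black. Every tree with a black root thus contains a cut vertex,
so at most $k$ roots are black. At most $3k$ edges join vertices of different colors. The indicator
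function of the black vertices is the sum of the indicators of the trees with black roots, plus a
signed sum of the indicators of the subtrees below these edges. A subtree with $j$ levels has
$(3^j-1)/2$ vertices. Hence $2V_b=\sum_{i=1}^\nu\epsilon_i(3^{j_i}-1)$ with $\nu\le4k\le H/4$.
Lemma~\ref{lem:digits} and \eqref{eq:black} now give
\[
 \frac{3^{H/2}}4\le\Big|\sum_{i=1}^\nu\epsilon_i3^{j_i}-\frac{3^H}2\Big|
 \le|2V_b-V|+\nu+\frac12\le\frac{H^2}8+\frac H4+5\le H^2 .
\]
This is false for $H\ge12$.
\end{proof}

\begin{remark}
A processor cannot save poles by treating its slice in several runs. Suppose that parts covering
$S$ are served with factor $\rho$ by separate filters whose surpluses add up to at most $\eta\ell$.
Let $E$ be the union and $F$ the intersection of the corresponding sets, and let $u$ in
Lemma~\ref{lem:energy} be the maximum of the corresponding functions. Its Dirichlet integral is at
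most the sum of theirs. The same proof then gives Theorem~\ref{thm:lower} for the sum of the
degrees.
\end{remark}

\section{Load balancing from eigenvalue counts}\label{sec:load}

We first translate Theorem~\ref{thm:upper} into a common bound for all $p$ runs of FEAST.

\begin{corollary}\label{cor:feast}
Let \eqref{eq:gep} have simple eigenvalues, let \eqref{eq:range} hold, and let
$n=\lfloor(1+\beta+\eta)\ell\rfloor<N$. Run FEAST with each filter $r_i$ of
Theorem~\ref{thm:upper}, starting from $Y_0=R^{-1}\Omega$, where $B=R^*R$ and
$\Omega\in\C^{N\times n}$ is standard complex Gaussian. Let $0<\omega<1$. With probability at least
$1-\omega$, every $B$-normalized eigenvector $\mathbf x$ satisfies, in the run for its own slice,
\[
  \|(I-P_k)\mathbf x\|_B\le\frac{2N^{3/2}}{\omega}\,\rho^k\qquad\text{for all }k\ge1 .
\]
\end{corollary}

\begin{proof}
We have $r_i>0$ on $\R$, and $r_i>\rho$ at no more than $n$ eigenvalues. Since $RX$ is unitary,
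$X^*BY_0=(RX)^*\Omega$ is standard Gaussian. So Theorem~\ref{thm:conv} applies almost surely, with
ratio at most $\rho$. The reciprocal of $\|\Omega_1^{-1}\mathbf e_j\|_2$ is the distance of the
$j$th row of $\Omega_1$ from the span of the others. It is distributed as the modulus of a standard
complex Gaussian, and so is less than $t$ with probability at most $t^2$. By Markov's inequality,
$\|\Omega_2\mathbf y\|_2>\sqrt N\|\mathbf y\|_2/t$ has probability at most $t^2$ for fixed
$\mathbf y$. As $\Omega_1$ and $\Omega_2$ are independent,
$\|\Omega_2\Omega_1^{-1}\mathbf e_j\|_2\le\sqrt N/t^2$ with probability at least $1-2t^2$. Take
$t^2=\omega/(2N)$ and a union bound over the $N$ eigenvalues.
\end{proof}

Our construction was phrased in terms of the eigenvalues, but a coarse approximation of their
counting function is enough. In the next statement multiple eigenvalues are allowed and are counted
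with multiplicity.

\begin{corollary}\label{cor:counts}
Let \eqref{eq:range} hold, and put $\zeta=c\,\eta/\log(1/\beta)$ with a sufficiently small absolute
constant $c$.
\begin{enumerate}
\item[(a)] Let $\widetilde\Lambda$ be a set of $N$ real numbers such that, in every interval, the
numbers of eigenvalues and of points of $\widetilde\Lambda$ differ by at most $\zeta\ell$. Then the
sets $\Phi_i$ and filters $r_i$ constructed for $\widetilde\Lambda$ give a
$(2\beta,2\eta,\rho)$-slicing of the true spectrum.
\item[(b)] Suppose that $h=\lfloor\zeta\ell/2\rfloor\ge1$, that the spectrum lies in a known
interval $[a,b)$, and that any $h+1$ eigenvalues span a length of at least $\gamma(b-a)$, where
$\gamma>0$. Then such a set $\widetilde\Lambda$ can be found from the inertia of $A-xB$ at no more
than $(4p/\zeta)\lceil\log_2(1/\gamma)\rceil$ real shifts $x$, in $\lceil\log_2(1/\gamma)\rceil$
parallel rounds.
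\end{enumerate}
\end{corollary}

\begin{proof}
(a) Each $\Phi_i$ and $T_i$ is a disjoint union of at most $C\log(1/\beta)$ intervals. Passing from
$\widetilde\Lambda$ to the true spectrum changes its count by at most
$C\log(1/\beta)\zeta\ell\le\eta\ell\le\beta\ell$.

(b) By Sylvester's law, the inertia of $A-xB$ gives the number of eigenvalues below $x$. For each
multiple $j\le N$ of $h$, locate the $j$th smallest eigenvalue by bisection of $[a,b)$ into
half-open intervals. After at most $\lceil\log_2(1/\gamma)\rceil$ rounds every bracket contains at
most $h$ eigenvalues, and we stop. There are at most $N/h\le4p/\zeta$ brackets. Their endpoints
divide $[a,b)$ into intervals, each containing a known number of eigenvalues that is at most $h$.
Place the same number of distinct points in each. The discrepancy on any interval is then at most
$2h\le\zeta\ell$.
\end{proof}

The proof of Corollary~\ref{cor:feast} applies equally to the slicing in
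Corollary~\ref{cor:counts}, with $2\beta$ and $2\eta$ in place of $\beta$ and $\eta$ and any fixed
$B$-orthonormal eigenbasis. Take $\beta=\eta=\rho=1/8$, so that $n=\lfloor1.5\ell\rfloor$. Under
the assumptions of part~(b), each processor performs $O(\log(2/\gamma))$ inertia computations,
whose factorizations can be discarded. It then needs $O(1)$ factorizations and
$O(\ell\log(N/(\omega\tau)))$ shifted solves to bring all its eigenvectors within distance $\tau$
of its search space. The clustering parameter $\gamma$ enters only the first stage. It affects
neither the bound on the stored factorizations nor that on the solves.

\section*{Summary and future work}

For Hermitian definite pencils with simple eigenvalues, FEAST can be balanced over any number of
processors with filters whose degree does not depend on the spectrum. For even $p$,
$\beta\le1/16$, and parameters satisfying \eqref{eq:range}, the smallest degree that works for all
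such spectra is of order $\log(1/\beta)\log(1/\eta)\log(1/\rho)$. No such bound exists for
balanced interval slices.

The constants in our proofs are large and we have made no numerical experiments, so a practical
slicing rule based on annuli remains to be developed. Our convergence statements concern the
distance of the eigenvectors from the search space. Rounding errors, which matter when poles
approach a tight cluster, and the removal of spurious or duplicate Ritz pairs are not treated. It
would also be interesting to know whether the counting stage can be made independent of $\gamma$ at
comparable parallel cost, and which law replaces \eqref{eq:law} for spectra in the complex plane.

\end{document}
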